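\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{algorithmic,algorithm,float}
\usepackage[includeheadfoot,margin=2.54cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Global linear convergence from ranks alone on semialgebraic and analytic objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divergence-decrease conditions certify that a black-box optimizer improves the quantiles of its objective. They leave open whether the quantiles reach the global minimum, how fast, and with how many evaluations. We answer these questions for every continuous semialgebraic objective on a cube whose minimizers form a null set, and for every perturbation that multiplies its optimality gap by a factor bounded above and below. A single algorithm, which only compares values and is told nothing about the objective, eventually achieves a fixed decrease in all R\'enyi divergences with a bounded number of evaluations per iteration. Its quantiles converge linearly to the global minimum. No convexity, smoothness or non-degeneracy is assumed, and the linear rate cannot be improved. When the optimality gap is comparable to a polynomial, we give a simpler algorithm with an explicit bound that does not involve the coefficients. We also obtain one deterministic comparison-based algorithm that converges globally and linearly on all finite compositions of real-analytic and continuous semialgebraic maps.
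\end{abstract}

\medskip
\noindent{\bf MSC2020 Subject Classification.} 90C26, 90C56, 62B11, 14P10, 03C64.

\section{Introduction}

Rank-based methods for black-box optimization maintain a proposal distribution and move it toward its best-ranked part. Information-geometric optimization (IGO) formalizes this principle \cite{ollivier}, and its idealized updates improve a quantile of the objective \cite{akimoto}. Guilmeau, Chouzenoux and Elvira \cite{guilmeau} isolated the reason. The quantile improves whenever the new proposal is closer than the old one, in Kullback-Leibler (KL) or R\'enyi divergence, to the old proposal truncated at that quantile. Their condition puts no restriction on the family of proposals. They point out that improvement results have not been connected with convergence results, and they suggest using their condition with richer proposals.

One would like such a condition to be met with a fixed budget per iteration, and to lead to the global minimum at a linear rate. The ideal scheme that samples each new point uniformly in the current sublevel set behaves in this way. This is pure adaptive search \cite{zabinsky}, and the same step underlies nested sampling \cite{skilling}. The difficulty is that the sublevel sets are unknown. Even for a polynomial, they can be disconnected, curved and increasingly thin. Near such degenerate minimizers, the standard rates of descent methods are sublinear and depend on the \L{}ojasiewicz exponent \cite{attouch}. The HappyCat function \cite{beyer} is a simple example on which well-known direct search methods fail in practice.

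We show that, in terms of evaluations, this difficulty can be overcome for a very large class of objectives. The contributions are as follows.
\begin{itemize}
\item We observe that the divergence-decrease condition of infinite order implies those of \cite{guilmeau} and forces global convergence. We reduce it to enclosing the sublevel sets within a constant factor in level (Propositions \ref{prop:global} and \ref{prop:enclosure}).
\item Suppose that the optimality gap on $[0,1]^d$ is within a factor $K$ of a polynomial of degree $r$. We give a selection scheme that reaches relative accuracy $\varepsilon$ with $O_{d,r}(K^d\log(K/\varepsilon))$ evaluations, whatever the coefficients (Theorem \ref{thm:poly}). For large $K$ and small $\varepsilon$, the dependence on $K$ and $\varepsilon$ is optimal up to a factor $\log K$.
\item Our main result, Theorem \ref{thm:main}, replaces the polynomial by an arbitrary continuous semialgebraic function. The algorithm knows neither $K$ nor any bound on the complexity of this function. From some iteration on, it achieves a fixed divergence decrease at a bounded cost, and it converges linearly.
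\item We deduce that a single deterministic algorithm converges linearly to the global minimum of every finite composition of analytic and continuous semialgebraic maps, with no condition on the set of minimizers (Theorem \ref{thm:analytic}).
\end{itemize}

These results compare with earlier work in the following way. Recent analyses of evolution strategies treat convex quadratics \cite{kimura} or local minima with a quadratic model \cite{gissler}, and sharp bounds for comparison oracles are available under convexity \cite{richtarik}. With gradients, nearly linear local convergence is known under fourth-order growth \cite{davis}. The closest global results are those for the tree searches SOO and SequOOL \cite{munos,bartlett}. They use only ranks, and SequOOL converges nearly linearly when the near-optimality dimension is zero. This covers objectives lying between two multiples of a power of the distance to the minimizer \cite{valko}. However, it requires each sublevel set to meet boundedly many cells of the corresponding depth in a partition fixed in advance, which excludes thin curved valleys. The adaptive partitions of \cite{bull} are made of axis-parallel boxes. Learning the sublevel sets was proposed in \cite{malherbe}, with polynomial guarantees, and in \cite{hashimoto}, with linear rates governed by a disagreement coefficient that must be bounded case by case. Errors proportional to the optimality gap were studied for linear bandits in \cite{liu}, where they must be small. To our knowledge, linear convergence from ranks was not known for general analytic or semialgebraic objectives, nor for multiplicative perturbations of polynomials.

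Throughout, we count evaluations of the objective. Operations on known semialgebraic sets are treated as exact and free, and we make no claim of computational efficiency. Section \ref{sec:prelim} sets up the problem and the geometric tools, Section \ref{sec:main} contains the results, and Section \ref{sec:concl} lists open questions.

\section{Preliminary notions}
\label{sec:prelim}

\subsection{Problem setting and profiles}

We minimize a measurable function $f$ on $\X=[0,1]^d$. Lebesgue measure in any dimension is denoted by $m$, and $\mathcal U(E)$ is the uniform density on $E$. We write $a\vee b=\max(a,b)$, and $a\asymp b$ when $a/b$ stays between two positive constants.

Fix $q\in(0,1)$. For a proposal density $p_k$, let $Q_k$ be the largest $u$ such that $p_k(f\le u)\ge q$ and $p_k(f\ge u)\ge1-q$. The target $\pi_k$ of \cite{guilmeau} is $p_k$ restricted to its best fraction $q$. It equals $p_k/q$ on $\{f<Q_k\}$, vanishes on $\{f>Q_k\}$, and is proportional to $p_k$ on $\{f=Q_k\}$. With $D_\alpha$ the R\'enyi divergence of order $\alpha$, $D_1=KL$ and $D_\infty(\pi,p)=\ln\operatorname{ess\,sup}(\pi/p)$, the divergence-decrease condition reads
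\begin{equation}
\label{eq:decrease}
D_\alpha(\pi_k,p_{k+1})+\Delta_k\le D_\alpha(\pi_k,p_k).
\end{equation}
It was introduced in \cite{guilmeau} for $\alpha\in(0,1]$.

Our assumption on $f$ only concerns its ranks. Let $K\ge1$. A continuous function $h:\X\to[0,1]$ with minimum $0$ and maximum $1$ is a \emph{$K$-profile} of $f$ if
\begin{equation}
\label{eq:profile}
f(x)\le f(y)\ \Longrightarrow\ h(x)\le Kh(y)\qquad\text{for all }x,y\in\X.
\end{equation}
This property is invariant under strictly increasing transformations of $f$. The main example is
\begin{equation}
\label{eq:sandwich}
c\,h\le f-\min f\le Kc\,h\quad\text{for some }c>0.
\end{equation}
Between these two envelopes $f$ is arbitrary. It may be discontinuous, with local minima at every scale. We measure accuracy by $h$, which under \eqref{eq:sandwich} controls $f-\min f$.

A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is. By a \emph{semialgebraic profile} we mean a $K$-profile, for some $K$, that is semialgebraic and satisfies $m(h=0)=0$. If the zero set had positive measure, uniform sampling would reach it in finite time.

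\subsection{Tools from tame geometry}

Subanalytic means globally subanalytic. This class contains the semialgebraic maps and the restrictions of analytic maps to compact boxes, and it is stable under composition. Both classes are stable under first-order definitions. We use the following published facts.
\begin{itemize}
\item[(F1)] A subanalytic function on $(0,1]$ is given near $0$ by a convergent Puiseux series. On a compact set, a continuous subanalytic map is H\"older, and a continuous subanalytic $h\ge0$ with a zero satisfies $h\ge c\operatorname{dist}(\cdot,\{h=0\})^b$ for some $b,c>0$ \cite{vddm96}.
\item[(F2)] The volume of the members of a bounded subanalytic family, as a function of the parameters, is a polynomial in finitely many subanalytic functions and logarithms of positive subanalytic functions \cite{clr}, \cite[Theorem 1.3]{cluckers}.
\item[(F3)] The structure $\R_{\rm an,exp}$ is o-minimal: a subset of $\R$ that is first-order definable from subanalytic functions and $\exp$ is a finite union of points and intervals \cite{vddm94}.
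\item[(F4)] If a bounded semialgebraic function $G(a,x)$ is continuous in $x$ for each $a$, then the parameter set splits into finitely many semialgebraic pieces over each of which $G$ is jointly continuous. The pieces can be taken semialgebraically homeomorphic to open cubes or points. This holds over any real closed field \cite[Chapters 3 and 6]{vdd}.
\end{itemize}

\begin{lemma}
\label{lem:volume}
Let $E(A,t)\subset[0,1]^n$, for $A\ge2$ and $t\in(0,1]$, be a semialgebraic family of sets of positive volume, nondecreasing in $t$. For each $A$ there are $\lambda(A)\in\mathbb Q$ and an integer $\mu(A)\ge0$ such that
\[
m(E(A,t))\asymp t^{\lambda(A)}(1+|\ln t|)^{\mu(A)}\quad\text{on }(0,1],
\]
with constants depending on $A$. Moreover, $\lambda$ and $\mu$ are constant on some interval $[A_0,+\infty)$.
\end{lemma}

\begin{proof}
Write $\omega(A,t)=m(E(A,t))$ and fix $A$. The logarithm of a positive Puiseux series is a multiple of $\ln t$ plus a Puiseux series. By (F1) and (F2), $\omega(A,\cdot)$ is therefore, near $0$, a nonzero polynomial in $\ln t$ with Puiseux coefficients. Its dominant term gives the estimate near $0$. Away from $0$, monotonicity keeps $\omega(A,\cdot)$ between two positive constants. Next,
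\[
\lambda(A)=\lim_{t\to0}\frac{\ln\omega(A,t)}{\ln t},\qquad
\mu(A)=\lim_{t\to0}\frac{\ln\omega(A,t)-\lambda(A)\ln t}{\ln|\ln t|}
\]
are definable in $\R_{\rm an,exp}$ by (F2). Their ranges are countable, hence finite by (F3). Applying (F3) to their level sets shows that they are eventually constant.
\end{proof}

For a semialgebraic profile $h$, put $v(u)=m(h\le u)$. Lemma \ref{lem:volume} gives
\begin{equation}
\label{eq:v}
v(u)\asymp u^\lambda(1+|\ln u|)^\mu\quad\text{on }(0,1],
\end{equation}
and $\lambda>0$ because $v(u)\to0$ as $u\to 0$. Estimates of this form are the basis of singular learning theory \cite{watanabe}.

\section{Divergence decrease and global linear convergence}
\label{sec:main}

Section \ref{sec:cond} reduces the problem to the construction of nested sets. We construct them for polynomial profiles in Section \ref{sec:poly} and for semialgebraic profiles in Section \ref{sec:semi}. Section \ref{sec:ana} treats analytic objectives.

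\subsection{From divergence decrease to global convergence}
\label{sec:cond}

\subsubsection{The condition of infinite order}

We consider the condition
\begin{equation}
\label{eq:infty}
p_{k+1}\ge e^{\Delta_k}p_k\quad\text{a.e. on }\{f\le Q_k\}.
\end{equation}
When the level sets of $f$ are null, this is exactly \eqref{eq:decrease} with $\alpha=\infty$.

\begin{proposition}
\label{prop:global}
Condition \eqref{eq:infty} implies \eqref{eq:decrease} for every $\alpha\in(0,\infty]$. If it holds at every iteration with $\Delta_k>0$, then $(Q_k)$ is nonincreasing and $p_0(f<Q_k)\le q\exp(-\sum_{i<k}\Delta_i)$.
\end{proposition}

\begin{proof}
The first claim follows from the definition of $D_\alpha$, since $\pi_k$ vanishes outside $\{f\le Q_k\}$. If $\Delta_k>0$, then $p_{k+1}(f\le Q_k)>q$, so $Q_{k+1}\le Q_k$. Hence $p_k\ge\exp(\sum_{i<k}\Delta_i)\,p_0$ a.e. on $\{f<Q_k\}$, and this set has $p_k$-mass at most $q$.
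\end{proof}

If $p_0>0$ and $\sum_k\Delta_k=\infty$, the quantiles therefore tend to the essential infimum of $f$. The real task is to meet \eqref{eq:infty}, which concerns a whole unknown sublevel set, with finitely many comparisons.

\subsubsection{Proposals built from enclosures}

An \emph{enclosure} of $h$ is a sequence of measurable sets $\X=Y_0\supset Y_1\supset\cdots$ for which there are $C\ge1$ and levels $t_l\in(0,1]$, with $t_l\to0$, such that
\begin{equation}
\label{eq:enclosure}
\{h\le t_l/C\}\subset Y_{l+1}\subset Y_l\subset\{h\le Ct_l\}\qquad\text{for all }l.
\end{equation}
We reindex it by volume. Let $l(k)$ be the last index $l$ with $m(Y_l)\ge2^{-k}$, and let
\[
V_k=Y_{l(k)+1}\cup\big(Y_{l(k)}\cap\{x_1\le\xi_k\}\big),
\]
where $\xi_k\in[0,1]$ is the largest value for which $m(V_k)=2^{-k}$. The sets $V_k$ are nested. Given an integer $s\ge1$, our proposal is the mixture
\begin{equation}
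\label{eq:proposal}
p_k=\frac1Z\Big(2\,\mathcal U(V_{k+s})+\sum_{j=0}^{s-1}2^{1-j/s}\,\mathcal U(V_{k+j}\setminus V_{k+j+1})\Big),\qquad Z=2+\sum_{j=0}^{s-1}2^{1-j/s}.
\end{equation}
This construction uses neither $h$, $C$ nor the levels $t_l$. For $s=1$ it gives $p_k=\mathcal U(V_k)$.

\begin{proposition}
\label{prop:enclosure}
Let $(Y_l)$ be an enclosure of a semialgebraic profile $h$ of $f$, and let $\lambda$ be as in \eqref{eq:v}. There is an integer $\kappa\ge1$ such that the following statements hold.
\begin{itemize}
\item[$(i)$] $\sup_{V_k}h=O(2^{-k/\lambda})$.
\item[$(ii)$] $f(x)<f(y)$ whenever $x\in V_{k+\kappa}$ and $y\notin V_{k+1}$.
\item[$(iii)$] If $s\ge2\kappa/(1-q)$, or if $s=1$ and $q<2^{-\kappa}$, then \eqref{eq:infty} holds for all $k$ with $\Delta_k=(\ln2)/s$.
\item[$(iv)$] If $t_l=2^{-l}$, then $l(k+1)-l(k)$ is bounded.
\end{itemize}
\end{proposition}

\begin{proof}
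With $\tau_k=t_{l(k)}$, we have $\{h\le\tau_k/C\}\subset V_k\subset\{h\le C\tau_k\}$. Thus
\begin{equation}
\label{eq:tau}
v(\tau_k/C)\le2^{-k}\le v(C\tau_k).
\end{equation}
Together with \eqref{eq:v}, this gives $(i)$.

$(ii)$ By \eqref{eq:v}, there is $C'$ with $v(KC^4u)\le C'v(u)$ for all $u>0$. Choose $\kappa$ with $2^{\kappa-1}>C'$. If we had $\tau_{k+1}<KC^2\tau_{k+\kappa}$, then \eqref{eq:tau} would give $2^{-k-1}\le v(KC^3\tau_{k+\kappa})\le C'2^{-k-\kappa}$, a contradiction. Hence $h(y)>\tau_{k+1}/C\ge KC\tau_{k+\kappa}\ge Kh(x)$, and \eqref{eq:profile} yields $f(x)<f(y)$.

$(iii)$ In both cases $p_k(V_{k+\kappa})>q$. Indeed, in the first case the complement has mass at most $2\kappa/(s+2)$, and in the second $p_k(V_{k+\kappa})=2^{-\kappa}$. By $(ii)$, any $y\notin V_{k+1}$ satisfies $p_k(f<f(y))>q$, so $f(y)>Q_k$. Thus $\{f\le Q_k\}\subset V_{k+1}$. By \eqref{eq:proposal}, the ratio $p_{k+1}/p_k$ equals $2^{1/s}$ on $V_{k+1}\setminus V_{k+s+1}$ and $2$ on $V_{k+s+1}$.

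$(iv)$ Since $\lambda>0$, there is $\theta\in(0,1)$ with $v(\theta u)\le v(u)/3$ on $(0,1]$. By \eqref{eq:tau}, $v(C\tau_{k+1})\ge v(\tau_k/C)/2$. Hence $\tau_{k+1}\ge\theta\tau_k/C^2$.
\end{proof}

\begin{remark}
An enclosure also implements pure adaptive search, given an upper bound on $\kappa$. If $k$ is the last index with $x\in V_{k+\kappa}$, then $(ii)$ gives $V_{k+2\kappa}\subset\{f<f(x)\}\subset V_{k+1}$. Rejection sampling from $\mathcal U(V_{k+1})$ then returns an exactly uniform point of $\{f<f(x)\}$ after at most $4^\kappa$ evaluations on average, however small this set is.
\end{remark}

\subsubsection{Limits of Gaussian and Student mixtures}

Proposals that stay close to the uniform laws on the sublevel sets cannot in general be built from boundedly many classical components.

\begin{proposition}
\label{prop:mixture}
Let $f(x)=(x_2-x_1^2)^2+x_1^8$ on $[0,1]^2$, and let $S_t=\{f\le t\}$ with $t$ small. Let $p$ be a mixture of $J$ densities with convex superlevel sets, for instance Gaussian or Student densities. If $KL(\mathcal U(S_t),p)\le H$, then $J\ge c\,t^{-1/12}$, where $c>0$ depends only on $H$.
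\end{proposition}

\begin{proof}
We have $m(S_t)\asymp t^{5/8}$. Under $\mathcal U(S_t)$, the positive part of $\ln(\mathcal U(S_t)/p)$ has mean at most $H+1$. By Markov's inequality, $p\ge\eta:=e^{-2H-2}/m(S_t)$ on half of $S_t$. The set $\{p\ge\eta\}$ is covered by $J$ convex sets, each of area at most $1/\eta=O(t^{5/8})$. One of them, $E$, satisfies $m(E\cap S_t)\ge m(S_t)/(2J)$. Vertical sections of $S_t$ have length at most $2\sqrt t$, so the projection of $E\cap S_t$ on the first axis has measure $w\ge c't^{1/8}/J$.

Pick three points of $E\cap S_t$ whose abscissae $a_1<a_2<a_3$ are at least $w/5$ apart. They span a triangle in $E$ of area at least $\frac12(a_3-a_1)[(a_2-a_1)(a_3-a_2)-2\sqrt t]$. Hence either $w\le10t^{1/4}$ or $w^3/250\le m(E)$. In both cases $w=O(t^{5/24})$, and the claim follows.
\end{proof}

\subsection{An explicit bound for polynomial profiles}
\label{sec:poly}

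\subsubsection{Proposed algorithm}

Let $\mathcal P_r$ be the space of polynomials of degree at most $r\ge1$ in $d$ variables. Let $M=\binom{d+r}{r}$ be its dimension and $\phi(x)\in\R^M$ the vector of monomials. For $Y\subset\X$, write $\|P\|_Y=\sup_Y|P|$. If $Y$ has nonempty interior, set
\[
\Gamma(Y)=\max_{z_1,\dots,z_M\in\overline Y}|\det(\phi(z_1),\dots,\phi(z_M))|>0.
\]
A maximizing tuple is a set of Fekete points, also known as a barycentric spanner \cite{awerbuch}. Its Lagrange basis $\ell_1,\dots,\ell_M$ satisfies $P=\sum_iP(z_i)\ell_i$ for all $P\in\mathcal P_r$. By Cramer's rule, replacing $z_i$ by $y$ multiplies the determinant by $\ell_i(y)$. In particular, $\|\ell_i\|_Y\le1$.

We say that $U\subset Y$ \emph{spans} $Y$ if $\|P\|_U\ge\|P\|_Y/(2M)$ for all $P\in\mathcal P_r$. Algorithm \ref{alg:poly} cuts the current region into curved cells and ranks one point per cell. It then removes the worst cells until the remainder no longer spans.

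\begin{algorithm}[H]
\caption{Selection of polynomial cells}\label{alg:poly}
\begin{algorithmic}
\STATE Choose $r$ and $K$. Set $\delta=1/(8KM^2)$ and $Y_0=\X$.
\FOR{$l=0,1,\dots$}
\STATE Compute a Lagrange basis of $Y_l$ as above. Split $Y_l$ into the nonempty level sets of the map $x\mapsto(\lfloor\ell_i(x)/\delta\rfloor)_{i\le M}$, called cells.
\STATE Pick any point in each cell, for instance at random. Number the cells $C_1,\dots,C_J$ so that these points satisfy $f(y_1)\le\dots\le f(y_J)$.
\STATE Set $Y_{l+1}=C_1\cup\dots\cup C_j$, with $j$ the largest index for which this union does not span $Y_l$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Main result}

\begin{theorem}
\label{thm:poly}
Suppose that $f$ has a $K$-profile $h=\max_i|P_i|$, with finitely many $P_i\in\mathcal P_r$. Each step of Algorithm \ref{alg:poly} uses at most $(370\,rKM^3/d)^d$ evaluations, the sets $Y_l$ form an enclosure of $h$, and
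\begin{equation}
\label{eq:polyrate}
\sup_{Y_l}h\le16KMr^2\,2^{-l/(rM)}\qquad\text{for all }l\ge0.
\end{equation}
In particular, Proposition \ref{prop:enclosure} applies from the first iteration.
\end{theorem}

\begin{proof}
Suppose that $Y_l$ has nonempty interior, and put $t_l=\sup_{Y_l}h>0$. The union of all cells spans $Y_l$. The cell $C_1$ alone does not, since $\ell_1-\ell_1(y_1)$ has norm at most $\delta$ on $C_1$ and at least $1/2$ on $Y_l$. So $j$ is well defined, and $1\le j<J$.

\emph{Cost.} A cell is determined by the signs of the polynomials $\ell_i-\nu\delta$, where $\nu$ is an integer with $|\nu|\le1/\delta$. There are at most $17KM^3$ of them. By Warren's theorem, in the form given in \cite{goldberg}, $n\ge d$ polynomials of degree at most $r$ in $d$ variables realize at most $(8ern/d)^d$ sign vectors in $\{-,0,+\}^n$. This gives the stated bound.

\emph{Only bad cells are removed.} If $x$ and $x'$ share a cell, Lagrange interpolation gives $|P(x)-P(x')|\le M\delta\|P\|_{Y_l}$ for $P\in\mathcal P_r$. Hence
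\begin{equation}
\label{eq:osc}
|h(x)-h(x')|\le t_l/(8KM).
\end{equation}
The union $C_1\cup\dots\cup C_{j+1}$ spans $Y_l$, so the supremum of $h$ over it is at least $t_l/(2M)$. By \eqref{eq:osc}, $h(y_i)\ge3t_l/(8M)$ for some $i\le j+1$. For every $i'\ge j+1$ we have $f(y_i)\le f(y_{i'})$, and so $h(y_{i'})\ge3t_l/(8KM)$. Using \eqref{eq:osc} again, $h\ge t_l/(4KM)$ on all removed cells. As $(t_l)$ is nonincreasing, induction gives
\begin{equation}
\label{eq:safe}
\{h<t_l/(4KM)\}\subset Y_{l+1}\subset Y_l\subset\{h\le t_l\}.
\end{equation}
In particular, $Y_{l+1}$ has nonempty interior.

\emph{Progress.} Since $Y_{l+1}$ does not span $Y_l$, there are $P\in\mathcal P_r$ and $y\in\overline{Y_l}$ with $|P(y)|>2M\|P\|_{Y_{l+1}}$. Expanding $P$ in a Lagrange basis $(\ell_i')$ of $Y_{l+1}$ shows that $|\ell_i'(y)|>2$ for some $i$. Replacing the corresponding Fekete point by $y$ gives $\Gamma(Y_l)\ge2\Gamma(Y_{l+1})$. Therefore $\Gamma(Y_l)\le2^{-l}\Gamma(\X)$.

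Let $z$ be a zero of $h$. For $x\in\X$, the polynomial $\beta\mapsto P_i(z+\beta(x-z))$ vanishes at $0$ and is bounded by $1$ on $[0,1]$. By Markov's inequality for polynomials, its derivative is bounded by $2r^2$ there. With $\beta=t_l/(16KMr^2)$, \eqref{eq:safe} thus gives $z+\beta(\X-z)\subset Y_l$. Translations preserve $\Gamma$, and a homothety of ratio $\beta$ multiplies it by $\beta^\sigma$, where $\sigma\le rM$ is the sum of the degrees of the monomials. Hence $\beta^{rM}\le2^{-l}$, which is \eqref{eq:polyrate}. Finally, \eqref{eq:safe} gives \eqref{eq:enclosure} with $C=8KM$.
\end{proof}

\subsubsection{Discussion}

The bound involves no condition number and no information on the local minima. It applies to the function of Proposition \ref{prop:mixture}. It also applies, after rescaling a box around the minimizer, to HappyCat \cite{beyer},
\[
f(x)=\big|\|x\|^2-d\big|^{1/4}+\|x+\mathbf 1\|^2/(2d).
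\]
Indeed, $f^4$ is within a factor $16$ of $\max(|\|x\|^2-d|,\|x+\mathbf 1\|^8/(2d)^4)$, so one can take $r=8$ and $K=16$.

A standard construction with nested cubes shows that neither the factor $K^d$ nor the linear rate can be improved, even by an algorithm that sees the values of $f$.

\begin{proposition}
\label{prop:lower}
Let $K=9b$ with $b\ge2$ an integer, and let $\varepsilon<1/K$. For every randomized algorithm there is $f$, with a $K$-profile proportional to $\|x-z\|_\infty$, on which the expected number of evaluations needed to query a point with $\|x-z\|_\infty\le\varepsilon$ is at least $\frac12(b^d-1)\lfloor\log_{3b}(1/(K\varepsilon))\rfloor$.
\end{proposition}

\begin{proof}
Let $C_0=\X$. Given the cube $C_i$ of side $(3b)^{-i}$, split its middle third into $b^d$ equal half-open cubes, and choose $C_{i+1}$ uniformly among them. Let $z$ be the common point of the $C_i$. Set $f(z)=0$ and $f=(3b)^{-i}$ on $C_i\setminus C_{i+1}$. Then $\|x-z\|_\infty\le f(x)\le K\|x-z\|_\infty$, so a successful query lies in $C_I$, where $I=\lfloor\log_{3b}(1/(K\varepsilon))\rfloor$. We may assume that such a query occurs almost surely. Until $C_{i+1}$ is hit, the answers do not depend on its position. So the first $j$ queries in $C_i$ hit it with probability at most $j/b^d$, and on average at least $(b^d-1)/2$ queries fall in $C_i\setminus C_{i+1}$ beforehand. Summing over $i<I$ gives the bound on average over $f$, hence for some $f$.
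\end{proof}

\subsection{One algorithm for all semialgebraic profiles}
\label{sec:semi}

The proof of Theorem \ref{thm:poly} rests on interpolation in a linear space. General semialgebraic profiles have no such structure. We will instead maintain a model of the profile, and refine it at each level by a tournament among boundedly many candidates.

\subsubsection{Proposed algorithm}

A \emph{model} is a continuous semialgebraic function $g:\X\to[0,1]$. A \emph{family} is a continuous function $G:(0,1)^n\times\X\to[0,1]$, for some $n\ge1$, whose graph is semialgebraic with real algebraic coefficients. We write $G_a=G(a,\cdot)$. There are countably many families.

For $t\in(0,1]$, let
\[
\rho_t(g,g')=\max_{x\in\X}\max\Big(\frac{g(x)\vee t}{g'(x)\vee t},\frac{g'(x)\vee t}{g(x)\vee t}\Big).
\]
Then $\ln\rho_t$ is a pseudometric, $\rho_1\equiv1$, and $\rho_{2t}\le\rho_t\le2\rho_{2t}$ for $t\le1/2$.

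Comparisons cannot tell a model from an increasing transformation of it, so we fix the scale geometrically. Let $\iota(E)$ be the supremum of the side lengths of the axis-parallel cubes contained in $E$, with $\iota(\emptyset)=0$. For $L\ge1$, we use the following terms.
\begin{itemize}
\item A model $g$ is \emph{$(t,L)$-calibrated} if $\iota(g\le u)\le Lu$ and $\iota(g\le Lu)\ge u$ for all $u\in[t,1]$.
\item It \emph{$(t,L)$-predicts} the ordered pair $(x,y)$ if $g(y)>L\,(g(x)\vee t)$. The prediction is \emph{correct} if $f(x)<f(y)$.
\item Two models \emph{$(t,L)$-conflict} if one predicts some pair $(x,y)$ and the other predicts $(y,x)$. A single comparison then refutes at least one of them.
\end{itemize}

Algorithm \ref{alg:run} describes one \emph{run}, indexed by a family $G$ and integers $B\ge2$ and $N\ge1$. The choices in steps 1 to 4 are made by fixed deterministic rules.

\begin{algorithm}[H]
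\caption{Model tournament with parameters $(G,B,N)$}\label{alg:run}
\begin{algorithmic}
\STATE Set $L=B^5$, $R=2L^4B^2$, $\Lambda=BR^2$, $g_0=G_{(1/2,\dots,1/2)}$ and $Y_0=\X$.
\FOR{$l=1,2,\dots$, with $t=2^{-l}$,}
\STATE 1. Let $U=\{a:\rho_t(G_a,g_{l-1})\le2RB\}$. Abort if $m(U)=0$.
\STATE 2. Call $a\in U$ \emph{heavy} if $m(\{a'\in U:\rho_t(G_{a'},G_a)\le B\})\ge m(U)/N$. Take as candidates a maximal set of models $G_a$, with $a$ heavy, that satisfy $\rho_t>B^2$ pairwise.
\STATE 3. Discard the candidates that are not $(t,L)$-calibrated. While two candidates $(t,L)$-conflict, compare $f$ on a pair that witnesses the conflict, and discard a refuted candidate.
\STATE 4. Abort if no candidate is left. Otherwise let $g_l$ be one of them, and set $Y_l=Y_{l-1}\cap\{g_l\le\Lambda^2t\}$.
\STATE 5. Let $2^i$ be the largest power of $2$ dividing $l$. Draw $(x,y)$ uniformly in $\X^2$. Abort if $g_i$ $(2^{-i},\Lambda)$-predicts $(x,y)$ incorrectly.
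\ENDFOR
\end{algorithmic}
\end{algorithm}

In step 2, the sets attached to distinct candidates are disjoint subsets of $U$. So there are at most $N$ candidates, and each level costs at most $2N$ evaluations.

The \emph{universal algorithm} fixes an enumeration of the triples $(G,B,N)$ and starts with the first run. Whenever a run aborts, it starts the next one. At iteration $k$, it proceeds until the current run has reached a level with $m(Y_l)<2^{-k-s}$, and it outputs the proposal \eqref{eq:proposal} built from that run. Apart from the number $s$ in \eqref{eq:proposal}, it has no parameter.

\subsubsection{Main result}

\begin{theorem}
\label{thm:main}
Suppose that $f$ has a semialgebraic profile $h$. There are constants $N_0,\kappa,C,\lambda>0$, depending only on $f$ and $h$, with the following property. Let $q\in(0,1)$ and $s\ge2\kappa/(1-q)$, or let $q<2^{-\kappa}$ and $s=1$. Almost surely, every iteration of the universal algorithm terminates, and for all large $k$:
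\begin{itemize}
\item[$(i)$] iteration $k$ uses at most $N_0$ evaluations;
\item[$(ii)$] $D_\alpha(\pi_k,p_{k+1})+(\ln2)/s\le D_\alpha(\pi_k,p_k)$ for every $\alpha\in(0,\infty]$;
\item[$(iii)$] the support of $p_k$ contains a neighbourhood in $\X$ of $\{h=0\}$, and $h\le C2^{-k/\lambda}$ on this support.
\end{itemize}
In particular, under \eqref{eq:sandwich}, $Q_k-\min f$ decays exponentially in the total number of evaluations.
\end{theorem}

We first normalize the profile. The function $u\mapsto\iota(h\le u)$ is semialgebraic, positive and nondecreasing. It tends to $0$ with $u$, since otherwise a limit of cubes would lie in $\{h=0\}$. By (F1), $\iota(h\le u)\asymp u^\gamma$ on $(0,1]$ for some rational $\gamma>0$. Now $h^\gamma$ is a semialgebraic $K^\gamma$-profile of $f$, and the theorem for $h^\gamma$ implies the theorem for $h$. We may thus assume that, for some $L_0\ge1$,
\begin{equation}
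\label{eq:calib}
\iota(h\le u)\le L_0u\quad\text{and}\quad\iota(h\le L_0u)\ge u\qquad\text{for all }u\in(0,1].
\end{equation}
The first inequality then holds trivially for $u>1$ as well. The proof uses four lemmas.

\begin{lemma}
\label{lem:family}
There are a family $G$ and a parameter $a^*$ such that $h=G_{a^*}$.
\end{lemma}

\begin{proof}
Take a formula defining the graph of $h$, and regard its coefficients as variables. The coefficient vectors for which it defines a continuous function $\X\to[0,1]$ form a semialgebraic set defined over $\mathbb Q$. Apply (F4) over the field of real algebraic numbers, and transfer the resulting partition and homeomorphisms to $\R$ by the Tarski-Seidenberg principle. The piece containing the coefficients of $h$ gives $G$. If this piece is a point, add a dummy parameter.
\end{proof}

\begin{lemma}
\label{lem:models}
Let $g,g'$ be models and let $t\in(0,1]$.
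\begin{itemize}
\item[$(i)$] If $\rho_t(g,h)\le A$ and $L\ge A^2\max(K,L_0)$, then $g$ is $(t,L)$-calibrated and all its $(t,L)$-predictions are correct.
\item[$(ii)$] If $g$ and $g'$ are $(t,L)$-calibrated and do not $(t,L)$-conflict, then $\rho_t(g,g')\le2L^4$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ For $u\in[t,1]$, we have $\{g\le u\}\subset\{h\le Au\}$ and $\{h\le L_0u\}\subset\{g\le AL_0u\}$. Calibration follows from \eqref{eq:calib}. If $g$ predicts $(x,y)$, then
\[
h(y)\vee t\ge g(y)/A>LA^{-2}(h(x)\vee t)\ge K(h(x)\vee t).
\]
So $h(y)>Kh(x)$, and $f(x)<f(y)$ by \eqref{eq:profile}.

$(ii)$ Fix $x$, and put $u=g(x)\vee t$ and $u'=2L^2u$. By symmetry, it suffices to show that $g'(x)\le L^2u'$. This is clear if $u'>1$. Otherwise,
\[
\iota(g'\le Lu')\ge u'>L^2u\ge\iota(g\le Lu),
\]
so there is $y$ with $g'(y)\le Lu'$ and $g(y)>Lu$. Then $g$ predicts $(x,y)$, and therefore $g'$ does not predict $(y,x)$. This means that $g'(x)\le L(g'(y)\vee t)\le L^2u'$.
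\end{proof}

The next lemma is the central step. The set $U$ may contain very many models that differ from each other, for instance by narrow bumps, so we do not try to cover it. Lemma \ref{lem:volume}, applied in the parameter space, shows that the models close to the true profile fill a fixed fraction of $U$ at every level.

\begin{lemma}
\label{lem:goodrun}
There is a triple $(G,B,N)$ whose run never aborts and satisfies $\rho_{2^{-l}}(g_l,h)\le R$ for all $l$. In this run, all $(2^{-l},\Lambda)$-predictions of $g_l$ are correct.
\end{lemma}

\begin{proof}
Take $G$ and $a^*$ from Lemma \ref{lem:family}, and consider the semialgebraic family
\[
E(A,t)=\{a\in(0,1)^n:\rho_t(G_a,h)\le A\},\qquad A\ge2,\ t\in(0,1].
\]
It is nondecreasing in $t$. Since $G$ is continuous and $\X$ is compact, $G_a\to h$ uniformly as $a\to a^*$. So each $E(A,t)$ is a neighbourhood of $a^*$ and has positive volume. Let $A_0$ be given by Lemma \ref{lem:volume}, and choose an integer $B\ge\max(2,A_0,K,L_0)$. This fixes $L$, $R$ and $\Lambda$. The exponents in Lemma \ref{lem:volume} are the same at $A=B$ and at $A=4R^2B$. Hence there is an integer $N$ such that
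\begin{equation}
\label{eq:doubling}
m(E(4R^2B,t))\le N\,m(E(B,t))\qquad\text{for all }t\in(0,1].
\end{equation}

We argue by induction on $l$, starting from $\rho_1\equiv1$. Let $t=2^{-l}$ and suppose that $\rho_{2t}(g_{l-1},h)\le R$. Then $\rho_t(g_{l-1},h)\le2R$, so
\[
E(B,t)\subset U\subset E(4R^2B,t).
\]
Thus $m(U)>0$, and $a^*$ is heavy by \eqref{eq:doubling}. By maximality, some candidate $g$ satisfies $\rho_t(g,h)\le B^2$. Lemma \ref{lem:models} $(i)$ with $A=B^2$ shows that $g$ is calibrated and never refuted, so it survives step 3. The survivor $g_l$ does not conflict with $g$. By Lemma \ref{lem:models} $(ii)$, $\rho_t(g_l,h)\le2L^4B^2=R$.

Finally, Lemma \ref{lem:models} $(i)$ with $A=R$ shows that the $(2^{-i},\Lambda)$-predictions of $g_i$ are correct for all $i\le l$. So step 5 does not abort.
\end{proof}

The universal algorithm may stay forever in a run that comes before this one. We show that such a run serves equally well.

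\begin{lemma}
\label{lem:sound}
Let $g$ be a $(t,\Lambda)$-calibrated model whose incorrect $(t,\Lambda)$-predictions form a null subset of $\X^2$. With $C_1=2KL_0\Lambda^4$, we have $\{h\le t/C_1\}\subset\{g\le\Lambda^2t\}\subset\{h\le C_1t\}$.
\end{lemma}

\begin{proof}
If $g$ predicts $(x,y)$, then $h(x)\le Kh(y)$. Otherwise, by continuity of $g$ and $h$, the prediction and the inequality $h(x)>Kh(y)$ would both persist on a neighbourhood of $(x,y)$. By \eqref{eq:profile}, all the predictions in this neighbourhood would be incorrect.

Since $\iota(g\le\Lambda t)\ge t>\iota(h\le t/(2L_0))$, there is $x$ with $g(x)\le\Lambda t$ and $h(x)>t/(2L_0)$. If $g(y)>\Lambda^2t$, then $g$ predicts $(x,y)$, so $h(y)>t/(2KL_0)$. This gives the first inclusion.

Now let $x$ be any point with $g(x)\le\Lambda^2t$, and put $u=2\Lambda^4t$. If $u>1$, then $h(x)\le C_1t$ trivially. Otherwise $\iota(h\le L_0u)\ge u>\iota(g\le\Lambda^3t)$, so there is $y$ with $h(y)\le L_0u$ and $g(y)>\Lambda^3t$. Then $g$ predicts $(x,y)$, and $h(x)\le KL_0u=C_1t$.
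\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given $f$, steps 1 to 4 of a run are deterministic, and step 5 only affects when the run stops. Call a run \emph{sound} if steps 1 to 4 never abort and if, for every $l$, the incorrect $(2^{-l},\Lambda)$-predictions of $g_l$ form a null set. A sound run almost surely never aborts. Any other run almost surely aborts, because step 5 tests each $g_i$ infinitely often on independent pairs. Sound runs exist by Lemma \ref{lem:goodrun}. Almost surely, the algorithm therefore enters the first sound run after finitely many evaluations and stays in it.

In this run, each $g_l$ with $l\ge1$ is $(2^{-l},L)$-calibrated, hence $(2^{-l},\Lambda)$-calibrated. Lemma \ref{lem:sound} gives
\[
\{h\le2^{-l}/C_1\}\subset Y_l\subset\{h\le C_12^{-l}\}.
\]
So $(Y_l)$ is an enclosure with $t_l=2^{-l}$ and constant $2C_1$. In particular $m(Y_l)\to0$, and every iteration terminates. For large $k$, the proposals are built from this enclosure. Each level costs at most $2N$ evaluations, so Proposition \ref{prop:enclosure} $(iv)$ gives $(i)$. Proposition \ref{prop:enclosure} $(iii)$ and Proposition \ref{prop:global} give $(ii)$. Proposition \ref{prop:enclosure} $(i)$ and \eqref{eq:enclosure} give $(iii)$.
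\end{proof}

\subsubsection{Discussion}

Unlike the bound of Theorem \ref{thm:poly}, the total cost here cannot be uniform, even within one family. Indeed, locating the well of $\min(1,\|x-z\|_\infty/\eta)$ takes on the order of $\eta^{-d}$ evaluations. Theorem \ref{thm:main} says that, for a given semialgebraic profile, such costs do not keep growing as the level decreases. Degeneracy of the minimizers changes the constants, but the convergence remains linear.

The algorithm does not identify $f$, which ranges over an infinite-dimensional class. It only needs the profile up to a constant factor above the current level. Note that its evaluations are chosen to separate models, and are not drawn from $p_k$. Selecting among the points of a net by pairwise tests is an idea of Le Cam and Birg\'e (see \cite{birge}), and keeping a hypothesis until it is refuted goes back to Gold \cite{gold}. The ingredients specific to our problem are the calibration by $\iota$ and the doubling property \eqref{eq:doubling}.

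\subsection{Analytic objectives and arbitrary sets of minimizers}
\label{sec:ana}

We call $h$ \emph{composite} if $h=\Psi_n\circ\dots\circ\Psi_1$ on $\X$, where each $\Psi_i$ is a map between Euclidean spaces that is real-analytic, or continuous and semialgebraic, on an open neighbourhood of the image of $\X$ under the previous maps. Examples are analytic functions, finite maxima and minima of them, and least-squares losses of networks with ReLU, sigmoid or softmax layers.

\subsubsection{Proposed algorithm}

A \emph{rational box} is a product of closed intervals of $[0,1]$ with rational endpoints, possibly reduced to points. We identify it affinely with a cube of dimension at most $d$. For each rational box and each triple $(G,B,N)$ of matching dimension, we run Algorithm \ref{alg:run} on the restriction of $f$, with step 5 replaced by the evaluation of $f$ at a minimizer of $g_l$. If the box is a point, the run evaluates that point and stops.

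We enumerate these runs from $0$ and interleave them, as in Levin's universal search \cite{levin}. Evaluation number $T$ is given to run $j$, where $2^j$ is the largest power of $2$ dividing $T$. A run that has stopped evaluates an arbitrary point. The output $\hat x_T$ is the best of the first $T$ evaluated points. This algorithm is deterministic and only uses comparisons.

\subsubsection{Main result}

\begin{theorem}
\label{thm:analytic}
If $f$ has a composite $K$-profile $h$ for some $K$, there are $C,c>0$ such that $h(\hat x_T)\le Ce^{-cT}$ for all $T\ge1$. In particular, if $f$ is itself composite, for instance real-analytic on a neighbourhood of $\X$, then
\[
f(\hat x_T)-\min_\X f\le Ce^{-cT}
\]
for some $C,c>0$ depending on $f$.
\end{theorem}

\begin{lemma}
\label{lem:taylor}
Let $h\ge0$ be composite, with a finite nonempty zero set. There is a continuous semialgebraic $h'$ on $\X$ with the same zeros such that $h\asymp h'$ outside them.
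\end{lemma}

\begin{proof}
The function $h$ is continuous and subanalytic. Near a zero $z$, (F1) gives $h(x)\ge c\|x-z\|^b$. Let $u_i=\Psi_i\circ\dots\circ\Psi_1$ and $z_i=u_i(z)$, with $u_0$ the identity. By (F1), there is $\gamma\in(0,1]$ such that each $\Psi_i$ is $\gamma$-H\"older near $z_{i-1}$. Replace each analytic $\Psi_i$ by its Taylor polynomial of degree $r$ at $z_{i-1}$, and let $w_i$ be the resulting partial compositions. They are continuous and semialgebraic near $z$, and $\|w_i(x)-z_i\|=O(\|x-z\|^{\gamma^i})$. Moreover,
\[
\|u_i-w_i\|=O\big(\|u_{i-1}-w_{i-1}\|^\gamma+\|w_{i-1}-z_{i-1}\|^r\big).
\]
By induction, $|h(x)-w_n(x)|=O(\|x-z\|^{r\gamma^n})$. If $r\gamma^n>b$, then $h/2\le w_n\le2h$ on the intersection of $\X$ with a small closed ball around $z$.

Choose such balls, pairwise disjoint, around all the zeros. Let $\eta>0$ be smaller than $h/2$ on the parts of their boundary spheres that lie in $\X$. Set $h'=\min(w_n,\eta)$ on each ball and $h'=\eta$ elsewhere. This function is continuous and semialgebraic. It is comparable to $h$ near the zeros by construction, and elsewhere by compactness.
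\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
We first find a rational box containing exactly one zero of $h$. Start from $\X$ and treat the coordinates in turn. By (F3), the projection on the current coordinate of the zeros in the current box is finite or contains an interval. In the first case, restrict this coordinate to a rational interval containing exactly one projected value. In the second case, fix it to a rational projected value. Each step retains a zero, and all the retained zeros agree in the coordinates already treated.

If the final box is a point, it is evaluated at some time, after which $h(\hat x_T)=0$ by \eqref{eq:profile}. Otherwise, by Lemma \ref{lem:taylor}, the restriction of $f$ to the box has a semialgebraic profile $\tilde h$ that satisfies \eqref{eq:calib} and is comparable to a positive power of $h$. Consider the run given by Lemma \ref{lem:goodrun}, and let $j$ be its number. At the zero of $\tilde h$ we have $g_l\le R2^{-l}$. So a minimizer $x_l$ of $g_l$ satisfies $\tilde h(x_l)\le R^22^{-l}$. This run receives at least $\lfloor T/2^{j+1}\rfloor$ of the first $T$ evaluations and needs at most $2N$ per level. Once $x_l$ has been evaluated, $h(\hat x_T)\le Kh(x_l)$ by \eqref{eq:profile}. This proves the first claim.

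For the second claim, if $f$ is not constant, take $h=(f-\min f)/(\max f-\min f)$ and $K=1$.
\end{proof}

\subsubsection{Discussion}

Lemma \ref{lem:taylor} also shows that a composite profile with finitely many zeros can be replaced by a semialgebraic one. Theorem \ref{thm:main}, including the divergence decrease, therefore holds for all analytic objectives with finitely many global minimizers, however degenerate. When the minimizers form a non-algebraic continuum, Theorem \ref{thm:analytic} gives the linear rate, but we do not claim an enclosure of the whole sublevel sets.

\section{Conclusion and perspectives}
\label{sec:concl}

The divergence-decrease conditions of \cite{guilmeau} leave the family of proposals free. With proposals that follow curved sublevel sets, their strongest form can be met at a bounded cost per iteration on every objective with a semialgebraic profile. Quantile improvement then becomes linear convergence to the global minimum. The same rate holds for all analytic objectives, from comparisons alone and under bounded multiplicative perturbations of the optimality gap.

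Several questions remain open. We do not know whether Theorem \ref{thm:analytic} extends to all continuous subanalytic objectives, since Lemma \ref{lem:taylor} uses the composite structure. The constants of Theorem \ref{thm:main} are not explicit, and it would be useful to bound the eventual cost per iteration in terms of $K$ and the complexity of the profile. Finally, Algorithm \ref{alg:poly} resembles covariance adaptation on polynomial features. A version that replaces Fekete points by sample moments, with the same guarantee, would be a step toward a practical method.

\begin{thebibliography}{99}
\small
\bibitem{akimoto} Y. Akimoto and Y. Ollivier. Objective improvement in information-geometric optimization. In \emph{FOGA}, 2013.
\bibitem{attouch} H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.}, 116, 2009.
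\bibitem{awerbuch} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 74, 2008.
\bibitem{bartlett} P. L. Bartlett, V. Gabillon, and M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In \emph{ALT}, 2019.
\bibitem{beyer} H.-G. Beyer and S. Finck. HappyCat -- a simple function class where well-known direct search algorithms do fail. In \emph{PPSN XII}, 2012.
\bibitem{birge} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 2006.
\bibitem{bull} A. D. Bull. Adaptive-treed bandits. \emph{Bernoulli}, 21, 2015.
\bibitem{cluckers} R. Cluckers and D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math. J.}, 156, 2011.
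\bibitem{clr} G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.}, 44, 2000.
\bibitem{davis} D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.
\bibitem{vdd} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{vddm94} L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. \emph{Israel J. Math.}, 85, 1994.
\bibitem{vddm96} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.
\bibitem{gissler} A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.
\bibitem{gold} E. M. Gold. Language identification in the limit. \emph{Information and Control}, 10, 1967.
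\bibitem{goldberg} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem{guilmeau} T. Guilmeau, E. Chouzenoux, and V. Elvira. A divergence-based condition to ensure quantile improvement in black-box global optimization. arXiv:2402.01277, 2024.
\bibitem{hashimoto} T. B. Hashimoto, S. Yadlowsky, and J. C. Duchi. Derivative free optimization via repeated classification. In \emph{AISTATS}, 2018.
\bibitem{kimura} R. Kimura and Y. Akimoto. Beyond IGO-flow: toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523, 2026.
\bibitem{levin} L. A. Levin. Universal sequential search problems. \emph{Problems of Information Transmission}, 9, 1973.
\bibitem{liu} C. Liu, M. Yin, and Y.-X. Wang. No-regret linear bandits beyond realizability. In \emph{UAI}, 2023.
\bibitem{malherbe} C. Malherbe, E. Contal, and N. Vayatis. A ranking approach to global optimization. In \emph{ICML}, 2016.
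\bibitem{munos} R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In \emph{NIPS}, 2011.
\bibitem{ollivier} Y. Ollivier, L. Arnold, A. Auger, and N. Hansen. Information-geometric optimization algorithms: a unifying picture via invariance principles. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem{richtarik} P. Richt\'arik and A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.
\bibitem{skilling} J. Skilling. Nested sampling for general Bayesian computation. \emph{Bayesian Analysis}, 1, 2006.
\bibitem{valko} M. Valko, A. Carpentier, and R. Munos. Stochastic simultaneous optimistic optimization. In \emph{ICML}, 2013.
\bibitem{watanabe} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\bibitem{zabinsky} Z. B. Zabinsky and R. L. Smith. Pure adaptive search in global optimization. \emph{Math. Program.}, 53, 1992.
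\end{thebibliography}

\end{document}
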